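# Learning the Law of New Values with Normalized Random Measures with Independent Increments

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Under a non-homogeneous normalized random measure with independent increments (NRMI), the predictive law of a value not seen before depends on the data, but only through one real latent variable. We ask how much can be learnt in this way. For every prior on densities with positive marginals, we construct a single NRMI, with exactly the weights of a Dirichlet process, whose law of a new value has total variation risk at most that of the Bayes density estimator plus $O(1/k)$. Here the $k$ distinct values are drawn independently from a bounded density that is bounded away from zero on a preassigned set, and the sample size is at most a preassigned function of $k$. We then call an NRMI regular if, for some value of the latent variable, its law of a new value is within bounded Kullback–Leibler divergence of the candidate distributions. From $n$ independent observations, the best rate of a regular NRMI is $(\log n)^{-\beta}$ on a $\beta$-Hölder class on $[0,1]$. On a linear family with $d$ parameters it is $n^{-1/\max(2,d-1)}$, up to a logarithmic factor. With generalized Gamma weights of positive index and finite mean, no NRMI achieves a polynomial rate on such a family once $d\ge2$.

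*Key words:* Bayesian Nonparametrics, density estimation, latent variable, minimax rate, normalized random measure, predictive distribution

## 1. Introduction

A discrete non-parametric prior predicts in two steps. It decides whether the next observation repeats an earlier one and, if not, where the new value falls. The second step is trivial for species sampling models (Pitman, 1996), which draw new values from a fixed base measure whatever has been observed. The usual remedy, which goes back to Antoniak (1974), is to place a prior on the base measure.

The NRMIs of Regazzini *et al.* (2003) include non-homogeneous priors, which are not species sampling models. James *et al.* (2009), henceforth JLP, described their posterior distributions by means of a positive latent variable $U_n$. In the prediction rule of JLP, the coefficient of the base measure is a function of both the location and the data. Thus an NRMI revises its law of new values without any hyperprior. Can a fixed NRMI learn an unknown density in this way, and how fast?

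One would expect very little. In feature allocation models, where there is no normalization, independent increments make the law of the unseen features depend on the sample only through its size (James, 2017). Beraha *et al.* (2025, theorem 4) show that this property characterizes Poisson priors, and they turn to Cox and determinantal processes in order to learn where new features lie. Normalization adds only one channel of information, the real variable $U_n$.

The available asymptotic theory addresses a different question. Weak consistency is studied by Jang *et al.* (2010) for species sampling priors, by De Blasi *et al.* (2013) for Gibbs-type priors, and by Zhang & Hu (2022) for possibly non-homogeneous NRMIs under a monotonicity condition. Camerlenghi *et al.* (2022) obtain Wasserstein contraction rates for the extended Gamma NRMI. These works concern the whole posterior, in which the law of a new value may have vanishing weight. We know of no earlier result showing that this law can be a consistent density estimator, or bounding its rate over the class of NRMIs.

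We show that, for bounded densities and up to a term of order $1/k$, an NRMI can do as well as an arbitrary prior on densities. We also show that this requires a form of irregularity, and we find the best rates available without it. These rates are governed by the length of a curve passing near every candidate distribution. In particular, a regular NRMI can learn a linear family at nearly the root-$n$ rate if and only if the family has at most three parameters.

### 1.1. Preliminaries

Let $\mathbb X$ be a Polish space and $\tilde\mu$ a completely random measure with intensity $\nu(ds,dx)=\rho(ds\mid x)H(dx)$, where $H$ is non-atomic and σ-finite. Discarding locations that carry no intensity, we assume $\rho(\cdot\mid x)\ne0$. As in JLP, $\nu$ has infinite mass, $\tilde\mu(\mathbb X)$ is finite and has a density, and the NRMI is $\tilde P=\tilde\mu/\tilde\mu(\mathbb X)$. For $u>0$ put

$$\psi(u)=\int(1-e^{-us})\,\nu(ds,dx),\qquad \tau_j(u\mid x)=\int s^je^{-us}\rho(ds\mid x).$$

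The function $\psi$ is concave and increases from $0$ to $\infty$, and $\psi'(u)=\int\tau_1(u\mid x)H(dx)$. We say that $\tilde P$ has *Dirichlet weights* with parameter $\theta>0$ if $\nu(ds,\mathbb X)=\theta s^{-1}e^{-s}ds$. Its ranked weights, and hence its random partitions, are then distributed as those of a Dirichlet process with total mass $\theta$.

We write $\|P-Q\|=\sup_S|P(S)-Q(S)|$, and $\mathcal N(\mathcal P,\delta)$ for the least number of closed total variation balls of radius $\delta$ that cover $\mathcal P$. The symbol $\Gamma_j$ denotes a Gamma variable with shape $j$ and scale 1. Positive constants $c$ and $C$ may change from line to line.

### 1.2. The law of a new value

Suppose that a sample of size $n$ has distinct values $Y_1,\dots,Y_k$ with multiplicities $n_1,\dots,n_k$. By propositions 1 and 2 of JLP, the posterior density of $U_n$ is proportional to

$$u^{n-1}e^{-\psi(u)}\prod_{i=1}^k\tau_{n_i}(u\mid Y_i),\tag{1}$$

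and the non-atomic part of the predictive distribution is $n^{-1}\mathbb E[U_n\tau_1(U_n\mid x)\mid\text{data}]\,H(dx)$. Hence the predictive law of the next observation, given that it is new, is

$$\hat F_n\propto\int_0^\infty F_u\;u^n\psi'(u)e^{-\psi(u)}\prod_{i=1}^k\tau_{n_i}(u\mid Y_i)\,du,\qquad F_u(dx)=\frac{\tau_1(u\mid x)H(dx)}{\psi'(u)}.\tag{2}$$

We call $\hat F_n$ the *law of a new value*. It is a mixture of points of the curve $u\mapsto F_u$, and in the homogeneous case this curve is a single point. Formula (2) is well defined almost surely when the distinct values are drawn independently from some $P\ll H$. For a class $\mathcal P$ of such distributions, set

$$r_n(\mathcal P)=\sup_{P\in\mathcal P}\mathbb E_P\|\hat F_n-P\|,$$

where the $n$ observations are i.i.d. from $P$ and therefore all distinct. The NRMI is never allowed to depend on $n$.

Two classes of densities on $[0,1]$ will serve as benchmarks, and we identify them with the corresponding laws. When they are used, it is understood that $H$ dominates Lebesgue measure.

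(a) The Hölder class $\mathcal H_\beta$, $\beta>0$, consists of the densities $p$ with $\|p-1\|_{C^\beta}\le1/2$, where the Hölder norm includes the supremum norm.

(b) The linear family $\mathcal M_d$ consists of the densities $1+\sum_{j=1}^d\eta_j\phi_j$, $\eta\in[-1,1]^d$. The $\phi_j$ are fixed, are linearly independent in $L^1$, have integral zero and satisfy $\sup_x\sum_j|\phi_j(x)|<1$.

### 1.3. Outline of the paper

In section 2 we construct NRMIs that reproduce a given Bayes density estimator. In section 3 we prove a covering bound for general NRMIs and determine the best rates of regular ones. Section 4 contains concluding remarks. All proofs are collected in the Appendix.

## 2. NRMIs that reproduce a Bayes density estimator

Let $\lambda$ be a non-atomic probability measure on $\mathbb X$, and let $\lambda_\perp$ be a non-atomic probability measure singular to $\lambda$. The latter exists because $(\mathbb X,\lambda)$ is isomorphic to the unit interval (Kechris, 1995, theorem 17.41). Fix $\theta>0$ and put

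$$q=\lfloor\theta\rfloor+1,\qquad\alpha=\theta/q\in(0,1).$$

The construction has two ingredients. One is a measurable *path* $(g_v)_{v\in\mathbb R}$ of probability densities with respect to $\lambda$. The other is a measurable *depth* function $h:\mathbb X\to[-\infty,\infty)$. Define

$$a_v(x)=e^{-\alpha(h(x)-v)_+},\qquad Q_v=a_vg_v\,\lambda+\Big(1-\int a_vg_v\,d\lambda\Big)\lambda_\perp,$$

$$\nu(ds,dx)=\theta s^{-1}e^{-s}\,ds\;Q_{-\log s}(dx).\tag{3}$$

In words, we take the jumps of a Gamma process and locate a jump of size $e^{-v}$ according to $g_v$, except that deep locations rarely receive large jumps. The measure $\lambda_\perp$ collects the rejected jumps, so that the NRMI has Dirichlet weights. Any mass that $\hat F_n$ gives to $\lambda_\perp$ counts as error below. Intensities written through the conditional law of the location given the jump already appear in James *et al.* (2005).

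**Proposition 1**
*For the intensity (3), put $f_{j,t}(x)=\mathbb E[a_{t-\log\Gamma_j}(x)g_{t-\log\Gamma_j}(x)]$ and*

$$S_l=\int_0^\infty(1-e^{-t})^le^{-\theta t}\prod_{i=1}^kf_{n_i,t}(Y_i)\,dt.$$

*The part of $F_{e^t-1}$ that is absolutely continuous with respect to $\lambda$ has density $f_{1,t}$. For $\lambda^k$-almost all $(Y_1,\dots,Y_k)$, the predictive probability of a new value is $\theta S_n/(nS_{n-1})$, and*

$$\hat F_n=\frac1{S_n}\int_0^\infty F_{e^t-1}\,(1-e^{-t})^ne^{-\theta t}\prod_{i=1}^kf_{n_i,t}(Y_i)\,dt.\tag{4}$$

Thus $t=\log(1+u)$ acts as a parameter with the exponential prior $e^{-\theta t}dt$, which penalizes distant parts of the path heavily. The depth function removes this penalty. Each observation of depth greater than $t$ contributes a factor that grows like $e^{\alpha t}$, and exactly $q$ such factors cancel $e^{-\theta t}$. The effective prior is therefore flat between the $(q+1)$th and the $q$th largest observed depths. If this interval is long enough, the path can sample any given prior within it. The steering of a posterior by extreme observations is familiar from examples of inconsistency (Freedman, 1963), and here it is put to constructive use.

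Let $\Pi$ be a prior on densities with respect to $\lambda$, with $(f,x)\mapsto f(x)$ jointly measurable. Its marginal densities and its Bayes density estimator are

$$m_k(y_1,\dots,y_k)=\int\prod_{i=1}^kf(y_i)\,\Pi(df),\qquad\hat p_k(x)=\frac{m_{k+1}(Y_1,\dots,Y_k,x)}{m_k(Y_1,\dots,Y_k)}.$$

Write $\hat P_k=\hat p_k\lambda$, and let $\hat f_n$ be the density of the absolutely continuous part of $\hat F_n$.

**Theorem 1**
*Suppose that $m_k>0$ almost everywhere for every $k$. Fix $\theta>0$, a Borel set $A$ with $\lambda(A)>0$, and a function $\varphi:\mathbb N\to\mathbb N$ with $\varphi(k)\ge k$. There is an NRMI with Dirichlet weights of parameter $\theta$ that has the following properties.*

*Let $B\ge1$, and let $Y_1,\dots,Y_k$ be i.i.d. from a law $P$ whose density satisfies $p\le B$ on $\mathbb X$ and $p\ge1/B$ on $A$. Then, with a constant $C$ that depends only on $\theta$, $\lambda(A)$ and $B$:*

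(i) *there is a set $D=D(Y_1,\dots,Y_k)$ with $\mathbb E_P[P(D)]\le(\theta+1)/k+Ck^{-3/2}$ such that, for all multiplicities with $n\le\varphi(k)$,*

$$\int_{\mathbb X\setminus D}|\hat f_n-\hat p_k|\,d\lambda\le2^{-k};$$

(ii) *with the maximum taken over the same multiplicities,*

$$\mathbb E_P\max\|\hat F_n-P\|\le\mathbb E_P\|\hat P_k-P\|+\frac{\theta+1}k+Ck^{-3/2};$$

(iii) *with probability at least $1-Ck^{-3/2}$, for all these multiplicities, the predictive probability of a new value lies between $(1-2^{-k})\theta/n$ and $\theta/n$.*

The estimator $\hat P_k$ is the law of a new value under Antoniak's mixture of Dirichlet processes with base measure $\theta f\lambda$, $f\sim\Pi$. Theorem 1 says that the hyperprior can be absorbed into one Poisson intensity. Part (iii) shows that new values keep essentially the probability that they have under the Dirichlet process.

The freedom in $\varphi$ accommodates heavily tied data. For example, $\varphi(k)=\lceil e^{k^2}\rceil$ eventually covers samples from a Dirichlet process with unknown base distribution $P$, for which $k$ grows like $\log n$ (Pitman, 2006).

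**Corollary 1**
*For all $\beta,\theta>0$ there is an NRMI with Dirichlet weights of parameter $\theta$ such that $r_n(\mathcal H_\beta)\le Cn^{-\beta/(2\beta+1)}$.*

This is the minimax rate among all estimators.

## 3. Limits on the speed of learning

### 3.1. A covering bound

The depth function used for theorem 1 is extremely heavy tailed. The next definition excludes such behaviour. An NRMI is *regular for $\mathcal P$* if

$$\sup_{P\in\mathcal P}\mathrm{KL}(P\,\|\,F_u)<\infty\quad\text{for some }u>0,\tag{5}$$

where KL is the Kullback–Leibler divergence. This only asks that one point of the curve is not infinitely far from the candidates. We also consider a condition on the weights alone:

$$\psi'(0+)<\infty,\qquad\psi'(u)\ge cu^{\sigma-1}\ \text{ for }u\ge1,\qquad\text{for some }c,\sigma>0.\tag{6}$$

*Example 1.* The extended Gamma NRMI of JLP has $\rho(ds\mid x)=s^{-1}e^{-b(x)s}ds$, so that $F_u(dx)\propto H(dx)/(b(x)+u)$. If $H$ is finite, (5) holds whenever $\mathrm{KL}(P\,\|\,H/H(\mathbb X))$ and $\int\log(1+b)\,dP$ are bounded on $\mathcal P$.

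*Example 2.* Suppose that $\nu(ds,\mathbb X)\propto s^{-1-\sigma}e^{-bs}ds$ with $0<\sigma<1$ and $b>0$. These are the generalized Gamma weights, which include the normalized inverse-Gaussian ones (Lijoi *et al.*, 2005, 2007). Condition (6) then holds, however the locations depend on the jumps.

A lower bound has to deal with the mixing in (2), since mixtures of a few distributions can approximate a large class. The next result shows that mixing does not help: an accurate $\hat F_n$ forces the curve itself to pass near $P$.

**Proposition 2**
*Let $X_1,\dots,X_n$ be i.i.d. from $P\ll H$, with $n\ge2$, and given them let $U_n$ have density (1). Let $G\subset(0,\infty)$ be a fixed Borel set with $\mathbb P(U_n\in G)\ge3/4$. Suppose that $\{F_u:u\in G\}$ is covered by balls of radius $\delta$ centred at probability measures $C_1,\dots,C_N$. If $\varepsilon=\mathbb E_P\|\hat F_{n-1}-P\|\le1/4$, then*

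$$\min_j\|C_j-P\|\le\delta+4\varepsilon+\sqrt{2\log(N+1)/n}.$$

The proof combines a leave-one-out identity for (1) with the Scheffé sets of density estimation (Devroye & Lugosi, 2001) and a selection bound of the kind used by Russo & Zou (2016). It remains to bound the length of the part of the curve that the latent variable can reach.

**Theorem 2**
*Consider any NRMI and any class $\mathcal P$ of probability measures dominated by $H$. Assume either (5), and put $\ell_n=n$, or (6), and put $\ell_n=\log n$. Let $\delta_n=r_n(\mathcal P)+\sqrt{(\log n)/n}$. There is a constant $C$ such that, for all large $n$ with $\delta_n\le1/4$,*

$$\mathcal N(\mathcal P,7\delta_n)\le C\ell_n/\delta_n.$$

For unrestricted estimators, rates are typically determined by $\log\mathcal N(\mathcal P,\delta)\asymp n\delta^2$. For a regular NRMI, the covering number itself, rather than its logarithm, is at most of order $n/\delta$.

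**Corollary 2**
*Every NRMI satisfying (6), regular or not, has for all large $n$*

$$r_n(\mathcal H_\beta)\ge c(\log\log n)^{-\beta},\qquad r_n(\mathcal M_d)\ge c(\log n)^{-1/(d-1)}\quad(d\ge2).$$

### 3.2. The best rates of regular NRMIs

Under (5), the bound of theorem 2 is essentially attained on both benchmark classes.

**Theorem 3**
*Let $\beta,\theta>0$, $d\ge1$ and $d_*=\max(2,d-1)$. The following bounds hold for all large $n$, with constants that may depend on the NRMI and on the class.*

(i) *Every NRMI that is regular for $\mathcal H_\beta$ has $r_n(\mathcal H_\beta)\ge c(\log n)^{-\beta}$. Some NRMI with Dirichlet weights of parameter $\theta$ is regular for $\mathcal H_\beta$ and has $r_n(\mathcal H_\beta)\le C(\log n)^{-\beta}$.*

(ii) *Every NRMI that is regular for $\mathcal M_d$ has $r_n(\mathcal M_d)\ge cn^{-1/d_*}$. Some NRMI with Dirichlet weights of parameter $\theta$ is regular for $\mathcal M_d$ and has $r_n(\mathcal M_d)\le Cn^{-1/d_*}\log^2n$.*

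The exponent in (ii) has a geometric meaning. A curve of length $n$ can pass within distance of order $n^{-1/(d-1)}$ of every point of a $d$-dimensional cube, and no closer. This gap exceeds the sampling error $n^{-1/2}$ exactly when $d\ge4$.

## 4. Concluding remarks

A real latent variable is enough for an NRMI to learn a bounded density as well as a general Bayesian procedure does. By corollary 1 and theorem 3, however, an NRMI that is minimax on $\mathcal H_\beta$ must violate (5) for every $u$. By corollary 2, it cannot have the weights of example 2. The priors built here are meant as existence results. For practice, the lower bounds give a quantitative reason to use a hyperprior when the locations of new values matter.

We have not determined the exact logarithmic factor in theorem 3(ii), nor whether the bounds in corollary 2 are attained. Mixture models, in which the draws from $\tilde P$ are not observed, are not covered.

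## Appendix: Proofs

We use the following standard entropy bounds for small $\delta$. The class $\mathcal H_\beta$ has a $\delta$-net in the supremum norm with at most $\exp(C\delta^{-1/\beta})$ points (Kolmogorov & Tikhomirov, 1959). Moreover,

$$\log\mathcal N(\mathcal H_\beta,\delta)\ge c\delta^{-1/\beta},\qquad\mathcal N(\mathcal M_d,\delta)\ge c\delta^{-d}.\tag{7}$$

The first bound in (7) follows from the Varshamov–Gilbert construction (Tsybakov, 2009, chapter 2), and the second by comparing volumes. We fix a sequence $p_1,p_2,\dots$ in $\mathcal H_\beta$ such that, for each $i\ge1$, the terms with $2^i\le j<2^{i+1}$ form a $Ci^{-\beta}$-net in the supremum norm.

*Proof of proposition 1.* Take $H=\lambda+\lambda_\perp$, omitting $\lambda_\perp$ if it receives no intensity. With $t=\log(1+u)$ we have $\psi(u)=\theta t$ and $\psi'(u)=\theta e^{-t}$. Outside a $\lambda$-null set carrying $\lambda_\perp$, the substitution $s=e^{-t}\gamma$ gives

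$$\tau_j(u\mid x)=\theta\,\Gamma(j)\,e^{-jt}f_{j,t}(x).$$

By (1), the posterior density of $\log(1+U_n)$ is therefore proportional to the integrand of $S_{n-1}$. Since $u\psi'(u)=\theta(1-e^{-t})$, the claims follow from section 1.2. ∎

*Proof of theorem 1.* By enlarging $C$, and taking $D=\mathbb X$ for small $k$, we may assume that $k>q$.

*Step 1: the path.* Draw $f_1,f_2,\dots$ independently from $\Pi$. By the strong law of large numbers in the separable Banach space $L^1(\lambda^k)$, almost surely $N^{-1}\sum_{j\le N}f_j^{\otimes k}\to m_k$ for every $k$. Fix such a realization. Put $g_v=f_j$ for $(j-1)^2\le v<j^2$, and $g_v=1$ for $v<0$. Summation by parts gives, for every $k$,

$$\frac1L\int_0^Lg_t^{\otimes k}\,dt\to m_k\quad\text{in }L^1(\lambda^k)\text{ as }L\to\infty.\tag{8}$$

*Step 2: an error bound that does not involve the depth.* Fix multiplicities $n_1,\dots,n_k$ and put $n_{k+1}=1$. Write $y=(y_1,\dots,y_k)$ and $y_{k+1}=x$. Let $Z_1,\dots,Z_{k+1}$ be independent, with $Z_i$ distributed as $\log\Gamma_{n_i}$, and put

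$$Z=\max_i|Z_i|,\qquad V_0=\exp\Big(-\alpha\sum_{i\le q}Z_i\Big),\qquad V=V_0/\mathbb EV_0.$$

Since $\alpha<1$, both $\mathbb EV_0$ and $\mathbb E[VZ]$ are finite. For $L\ge1$ define

$$G_t=\prod_{i=1}^{k+1}g_{t-Z_i}(y_i),\qquad G_t^0=\prod_{i=1}^{k+1}g_t(y_i),$$

$$e_L(t)=\mathbb 1\{t\le\sqrt L+Z\}+ne^{-t}+\mathbb 1\{t\ge L-Z\}\,e^{-\alpha(t-L-Z)_+},$$

$$\mathcal E_L(y,x)=\frac1L\,\mathbb E\Big[V\int_0^\infty e_L(t)G_t\,dt\Big]+\frac1L\,\mathbb E\Big[V\int_0^L|G_t-G_t^0|\,dt\Big]+\Big|\frac1L\int_0^LG_t^0\,dt-m_{k+1}(y,x)\Big|.$$

Both $G_t$ and $G_t^0$ are probability densities in $(y,x)$. They coincide unless $t$ is within $Z$ of a perfect square, and such $t\in[0,L]$ form a set of measure at most $2Z(\sqrt L+2)$. Also, $\int_0^\infty e_L\,dt\le\sqrt L+3Z+n+1/\alpha$. Together with (8), this shows that

$$\bar{\mathcal E}_L(y):=\int\mathcal E_L(y,x)\,\lambda(dx)\to0\quad\text{in }L^1(\lambda^k).\tag{9}$$

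Now let $h$ be any depth function, and suppose that the distinct values $y$ satisfy

$$\min_{i\le q}h(y_i)=L,\qquad h(y_i)\le\sqrt L\quad(q<i\le k).\tag{10}$$

For $i\le q$ we have the identity

$$e^{-\alpha t}a_{t-Z_i}(y_i)=e^{-\alpha h(y_i)}\,e^{-\alpha Z_i}\,e^{-\alpha(t-Z_i-h(y_i))_+}.$$

Put $\gamma=L\,\mathbb E[V_0]\exp\{-\alpha\sum_{i\le q}h(y_i)\}$. Since $\theta=q\alpha$, formula (4) gives

$$\frac{S_n\hat f_n(x)}\gamma=\frac1L\,\mathbb E\Big[V\int_0^\infty\chi(t)G_t\,dt\Big],$$

where

$$\chi(t)=(1-e^{-t})^n\prod_{i\le q}e^{-\alpha(t-Z_i-h(y_i))_+}\prod_{i=q+1}^{k+1}a_{t-Z_i}(y_i).$$

Suppose that $h(x)\le\sqrt L$. By (10), $0\le\chi(t)\le e^{-\alpha(t-L-Z)_+}$ for all $t$, and $\chi(t)=(1-e^{-t})^n$ on $[\sqrt L+Z,L-Z]$. Hence $|\chi-\mathbb 1_{[0,L]}|\le e_L$, and so

$$|S_n\hat f_n(x)/\gamma-m_{k+1}(y,x)|\le\mathcal E_L(y,x).\tag{11}$$

If the factor $a_{t-Z_{k+1}}(x)$ is deleted from $\chi$, the same argument applies to every $x$. It also applies with the exponent $n-1$ in place of $n$. Integrating over $x$ then gives

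$$|S_l/\gamma-m_k(y)|\le\bar{\mathcal E}_L(y),\qquad l=n-1,\,n.\tag{12}$$

Assume further that $0<m_k(y)<\infty$ and $\bar{\mathcal E}_L(y)\le2^{-k-1}m_k(y)$. Use (11), (12) and $\int\hat f_n\,d\lambda\le1$ in the inequality

$$|\hat f_n-\hat p_k|\le\frac{|S_n\hat f_n/\gamma-m_{k+1}|+\hat f_n\,|S_n/\gamma-m_k|}{m_k}.$$

We obtain

$$\int_{\{h\le\sqrt L\}}|\hat f_n-\hat p_k|\,d\lambda\le2^{-k},\qquad1-2^{-k}\le\frac{S_n}{S_{n-1}}\le1.\tag{13}$$

*Step 3: the depth.* Let $N_k(L)$ be the set of $y$ for which $m_k(y)\notin(0,\infty)$, or for which $\bar{\mathcal E}_L>2^{-k-1}m_k$ at some permutation of $y$ and for some multiplicities with $n\le\varphi(k)$. There are finitely many such choices, and $0<m_k<\infty$ almost everywhere. Thus (9) gives $\lambda^k(N_k(L))\to0$ as $L\to\infty$. Put $L_0=2$ and choose successively $L_j\ge L_{j-1}^2$ such that

$$\lambda^k(N_k(L_j))\le e^{-j^2}\quad\text{whenever }q<k\le j.$$

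Partition $A$ into Borel sets $A_1,A_2,\dots$ with $\lambda(A_j)=\lambda(A)\{j^{-1/2}-(j+1)^{-1/2}\}$. Set $h=L_j$ on $A_j$ and $h=-\infty$ off $A$. This completes the definition of the NRMI.

*Step 4: conclusion.* Say that points of $A_j$ have index $j$, and that points off $A$ have index 0. Let $J$ be the $q$th largest index among $Y_1,\dots,Y_k$. Consider three events.

(a) $J\ge k^{7/4}$. Each observation has index at least $k^{7/4}$ with probability at least $ck^{-7/8}$. So this event fails with probability at most $C\exp(-ck^{1/8})$.

(b) No two observations share an index $j\ge k^{7/4}$. This fails with probability at most $k^2B^2\sum_{j\ge k^{7/4}}j^{-3}\le Ck^{-3/2}$.

(c) $(Y_1,\dots,Y_k)\notin\bigcup_{j\ge k}N_k(L_j)$. This fails with probability at most $B^k\sum_{j\ge k}e^{-j^2}$.

When all three occur, (10) holds after relabelling, with $L=L_J$. Hence (13) holds for all admissible multiplicities, which proves (iii). On this event put $D=\bigcup_{j\ge J}A_j$, so that $h\le\sqrt{L_J}$ off $D$. Otherwise put $D=\mathbb X$.

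By exchangeability, a further draw from $P$ has index strictly larger than $J$ with probability at most $q/(k+1)$. On (a) we have $P(A_J)\le BJ^{-3/2}\le Bk^{-3/2}$. Since $q\le\theta+1$, this proves (i). Finally,

$$\|\hat F_n-P\|=\int(p-\hat f_n)_+\,d\lambda\le P(D)+\|\hat P_k-P\|+2^{-k},$$

which proves (ii). ∎

*Proof of corollary 1.* By theorem 1 with $A=[0,1]$ and $\varphi(k)=k$, it suffices to find a prior whose Bayes estimator has the stated rate. We use the square-root argument of Walker *et al.* (2007). Give $p_j$ prior mass $\pi_j\propto j^{-3}$, so that $\sum_j\sqrt{\pi_j}<\infty$. Put $\varepsilon=n^{-\beta/(2\beta+1)}$ and $\Lambda_j=\prod_{i\le n}p_j(X_i)/p(X_i)$.

Taking the net with $i=\lceil n\varepsilon^2\rceil$, we find $j_*$ with $\|p_{j_*}-p\|_\infty\le C\varepsilon$ and $\pi_{j_*}\ge e^{-Cn\varepsilon^2}$. Then $\mathbb E_P\Lambda_{j_*}^{-1}\le e^{Cn\varepsilon^2}$. By Markov's inequality, $\pi_{j_*}\Lambda_{j_*}\ge e^{-C_1n\varepsilon^2}$ outside an event of probability $e^{-n\varepsilon^2}$. Outside that event, the posterior mass of $p_j$ is at most $(\pi_j\Lambda_je^{C_1n\varepsilon^2})^{1/2}$.

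Since $\mathbb E_P\sqrt{\Lambda_j}\le\exp(-n\|p_j\lambda-P\|^2/2)$, the expected posterior mass at distance greater than $M\varepsilon$ from $P$ is at most $e^{-n\varepsilon^2}+Ce^{(C_1-M^2)n\varepsilon^2/2}$. For large $M$ this is $o(\varepsilon)$, and convexity of the norm finishes the proof. ∎

*Proof of proposition 2.* We compare two laws for $(X_1,\dots,X_n,U_n)$. The first, $\mathbb P$, is the one in the statement. The second, $\mathbb P'$, differs only in that $X_n$ is drawn from $\hat F_{n-1}$ given $X_1,\dots,X_{n-1}$. The conditional law of $U_n$ is the same under both, so $\|\mathbb P-\mathbb P'\|=\varepsilon$. In particular, $\mathbb P'(U_n\in G)\ge1/2$.

By (1) and (2), under $\mathbb P'$ the conditional law of $(X_n,U_n)$ given the first $n-1$ observations is proportional to

$$u^{n-1}e^{-\psi(u)}\prod_{i<n}\tau_1(u\mid X_i)\;\tau_1(u\mid x)\,H(dx)\,du.$$

Therefore, under $\mathbb P'$, the conditional law of $X_n$ given $U_n$ is $F_{U_n}$.

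Choose sets $T_j$ with $C_j(T_j)-P(T_j)=\|C_j-P\|$, and put $T_0=\emptyset$. If $U_n\in G$, let $J$ be the first index with $\|F_{U_n}-C_J\|\le\delta$. Otherwise let $J=0$. Define

$$\xi=\mathbb 1\{X_n\in T_J\}-P(T_J),\qquad\Delta=\min_j\|C_j-P\|.$$

We may assume $\Delta>\delta$. Conditioning on $U_n$ gives $\mathbb E'\xi\ge(\Delta-\delta)/2$.

Under $\mathbb P$, the joint law is invariant under permutations of the observations. Let $P_n$ be their empirical measure. Hoeffding's lemma gives

$$\mathbb E\xi=\mathbb E[(P_n-P)(T_J)]\le\mathbb E\max_{0\le j\le N}(P_n-P)(T_j)\le\sqrt{\log(N+1)/(2n)}.$$

Since $|\xi|\le1$, we have $\mathbb E'\xi-\mathbb E\xi\le2\varepsilon$, and the result follows. ∎

*Proof of theorem 2.* The function $\tau_1(u\mid x)$ decreases in $u$. So for $u'<u$ we have $F_{u'}\ge\{\psi'(u)/\psi'(u')\}F_u$, and hence

$$\|F_u-F_{u'}\|\le\log\psi'(u')-\log\psi'(u).\tag{14}$$

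For large $n$ we shall find a set $G_n$, not depending on $P\in\mathcal P$, such that

$$\mathbb P(U_n\in G_n)\ge3/4,\qquad\mathcal N(\{F_u:u\in G_n\},\delta)\le C\ell_n/\delta\quad(0<\delta\le1).\tag{15}$$

This suffices. Indeed, apply proposition 2 with $n+1$ observations and $\delta=\delta_n$. Then $N\le C\ell_{n+1}/\delta_n$, so $N+1\le n^2$ for large $n$. Every $P\in\mathcal P$ is therefore within $\delta_n+4\delta_n+2\delta_n$ of one of the $N$ centres.

*Case (5).* Rescaling the jumps does not change $\tilde P$, so we may assume that $\mathrm{KL}(P\,\|\,F_1)\le K$ on $\mathcal P$. Let $p$ and $f_u$ denote the $H$-densities of $P$ and $F_u$, and put

$$W(u)=u\psi'(u)e^{-\psi(u)/n},\qquad b=\tfrac12\psi'(1)e^{-8(K+1)},\qquad G_n=\{u:W(u)\ge b\}.$$

Note that $\int_0^\infty W(u)\,du/u=n$. The posterior density of $U_n$ is proportional to

$$w(u)=u^{-1}W(u)^n\prod_{i=1}^n\frac{f_u(X_i)}{p(X_i)}.$$

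Restricting the integral to $(0,1)$ and using the monotonicity of $\psi$ and $\tau_1$, we get

$$\int_0^\infty w(u)\,du\ge n^{-1}e^{-\psi(1)}\psi'(1)^n\prod_{i=1}^n\frac{f_1(X_i)}{p(X_i)}.$$

We have $\int\{\log(p/f_1)\}_+\,dP\le K+1$. By Markov's inequality, the last product is at least $e^{-8(K+1)n}$ with probability at least $7/8$. On the other hand,

$$\mathbb E_P\int_{G_n^c}w(u)\,du\le\int_{G_n^c}W(u)^n\,\frac{du}u\le nb^{n-1}.$$

It follows that $\mathbb P(U_n\notin G_n)\le1/8+n^2e^{\psi(1)}b^{-1}2^{-n}$, which is at most $1/4$ for large $n$.

For the covering, use the coordinate $z(u)=\log u-\log\psi'(u)$, an increasing bijection from $(0,\infty)$ onto $\mathbb R$. By (14), $F_u$ is 1-Lipschitz in $z$. Since $u\psi'(u)\le\psi(u)$, the function $W$ vanishes at $0$ and at $\infty$. Writing $-u\psi''=\psi'-(u\psi')'$ and integrating by parts gives

$$\int W\,dz=n+\int_0^\infty(-u\psi'')e^{-\psi/n}\,du=2n-\frac1n\int_0^\infty u(\psi')^2e^{-\psi/n}\,du\le2n.$$

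Moreover, for $u'<u$,

$$\log W(u)-\log W(u')\le\log(u/u')\le z(u)-z(u').$$

Thus, if $z(G_n)$ meets $[j,j+1)$, then $W\ge be^{-2}$ wherever $z\in[j-1,j)$. There are consequently at most $2e^2n/b$ such integers $j$. The part of the curve over each of these unit intervals is covered by at most $1/\delta$ balls of radius $\delta$. This proves (15).

*Case (6).* The density (1) is a non-increasing function times $u^{n-1}e^{-\psi(u)}$. Hence, whatever the data, $U_n$ is stochastically smaller than a variable $U^*$ with density proportional to $u^{n-1}e^{-\psi(u)}$. Integration by parts gives $\mathbb E[U^*\psi'(U^*)]=n$. By (6), $\mathbb P(U^*>v)\le n/(cv^\sigma)$ for $v\ge1$.

Take $G_n=(0,v_n]$ with $v_n=(4n/c)^{1/\sigma}$. By (14), the curve over $G_n$ has length at most $\log\psi'(0+)-\log\psi'(v_n)\le C\log n$. This proves (15). ∎

*Proof of corollary 2 and of the lower bounds in theorem 3.* We may assume that $\delta_n$ is small enough for theorem 2 and (7) to apply. For $\mathcal H_\beta$ they give $\delta_n^{-1/\beta}\le C\log(C\ell_n/\delta_n)$, and so $\delta_n\ge c(\log\ell_n)^{-\beta}$. For $\mathcal M_d$ with $d\ge2$ they give $\delta_n\ge c\,\ell_n^{-1/(d-1)}$.

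The term $\sqrt{(\log n)/n}$ in $\delta_n$ is negligible compared with these bounds, except for $\mathcal M_d$ with $\ell_n=n$ and $d\le3$. For $d\le3$, Le Cam's two-point method gives the bound $cn^{-1/2}$ for every estimator. ∎

*Proof of the upper bounds in theorem 3.* We use (3) with $\lambda$ equal to Lebesgue measure on $[0,1]$. In both parts there is a constant $B$ such that all the $g_v$, and all densities $p$ of the class, take values in $[1/B,B]$. Put

$$\bar g_t=\mathbb E\,g_{t-\log\Gamma_1},\qquad K_t=\int p\log(p/\bar g_t)\,d\lambda,\qquad\Lambda_t=\prod_{i=1}^n\frac{\bar g_t(X_i)}{p(X_i)}.$$

All constants below are uniform in $p$.

*A uniform likelihood bound.* The density of $\log\Gamma_1$ has total variation $2/e<1$. Hence $t\mapsto\log\bar g_t(x)$ is Lipschitz with constant $B^2$.

The variable $\zeta=\log(p/\bar g_t)(X_1)$ is bounded and satisfies $\mathbb Ee^{-\zeta}=1$. Therefore $\mathbb E\zeta^2\le C\,\mathbb E(e^{-\zeta}-1+\zeta)=CK_t$. Bernstein's inequality then gives $|\log\Lambda_t+nK_t|\le nK_t/2+C\log n$ outside an event of probability $2n^{-7}$. Take a union bound over a grid of mesh $1/n$ and use the Lipschitz property. With probability at least $1-1/n$,

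$$n^{-C}e^{-2nK_t}\le\Lambda_t\le n^Ce^{-nK_t/2}\qquad\text{for all }t\in[0,n^3].\tag{16}$$

Also, $\Lambda_t\le B^{2n}$ for all $t$.

*Part (i).* Take $h\equiv-\infty$, $g_v=p_j$ for $(j-1)^2\le v<j^2$, and $g_v=1$ for $v<0$. Then $F_{e^t-1}$ has density $\bar g_t\ge1/2$, so (5) holds. By (4), the mixing density of $t$ is proportional to

$$w(t)=(1-e^{-t})^ne^{-\theta t}\Lambda_t.$$

Put $\kappa=(\log n)^{-2\beta}$. By the choice of the nets, there is a $j$ between $n^{1/4}/2$ and $2n^{1/4}$ with $\|p_j-p\|_\infty\le C\sqrt\kappa$. Let $t_*$ be the midpoint of $[(j-1)^2,j^2)$. Then $t_*\asymp\sqrt n$ and

$$\|\bar g_{t_*}-p_j\|_\infty\le\mathbb P(|\log\Gamma_1|\ge j-\tfrac12)\le Ce^{-j},$$

so $K_{t_*}\le C\kappa$. On the event (16), integration over $[t_*,t_*+1/n]$ gives $\int w\,dt\ge e^{-Cn\kappa}$.

The set $\{t\le n^3:K_t>M\kappa\}$ contributes at most $n^{C+3}e^{-Mn\kappa/2}$ to this integral. The set $\{t>n^3\}$ contributes at most $B^{2n}e^{-\theta n^3}/\theta$. For a large constant $M$, the mixing distribution thus gives mass at least $1-1/n$ to $\{K_t\le M\kappa\}$. Pinsker's inequality and convexity yield $r_n(\mathcal H_\beta)\le C\sqrt\kappa$.

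*Part (ii): the construction.* There is a vector $\omega\in\mathbb R^{d_*+1}$ with the following property:

$$\{t\omega \bmod 2\pi:t\in I\}\text{ is }C|I|^{-1/d_*}\text{-dense in the torus, for every interval with }|I|\ge1.\tag{17}$$

This is a classical transference result (Cassels, 1957, chapter V), and we recall the argument. Choose a badly approximable $\vartheta\in\mathbb R^{d_*}$, that is, one with $|j\vartheta-z|\ge cj^{-1/d_*}$ for all integers $j\ge1$ and all $z\in\mathbb Z^{d_*}$. The unimodular lattices

$$\{(j/N,\;N^{1/d_*}(j\vartheta-z)):j\in\mathbb Z,\ z\in\mathbb Z^{d_*}\},\qquad N\ge1,$$

have shortest vectors bounded below. By Minkowski's second theorem, their covering radii are bounded above. Hence $\{j\vartheta \bmod 1:0\le j\le CN\}$ is $CN^{-1/d_*}$-dense. Sampling the flow with $\omega=(1,\vartheta)$ at times $2\pi$ apart gives (17).

Property (17) survives multiplication of $\omega$ by a positive constant. We take $\omega$ so small that the densities

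$$g_v=1+\sum_{j=1}^d\operatorname{Re}\Big\{\frac{e^{\mathrm i\omega_jv}}{\Gamma(1-\mathrm i\omega_j)}\Big\}\phi_j$$

are bounded away from zero. Since $\mathbb E\,\Gamma_1^{-\mathrm i\omega_j}=\Gamma(1-\mathrm i\omega_j)$, we have

$$\bar g_t=1+\sum_{j=1}^d\cos(\omega_jt)\,\phi_j.$$

By (17), every interval $I$ of length at least 1 contains a point $t$ with $K_t\le C|I|^{-2/d_*}$.

For the depth, take $h(x)=1/\{x\log^2(e^3/x)\}$ on $(0,1]$, with any finite value at 0. This function is positive and decreasing on $(0,1]$, and

$$\int h\,d\lambda=\tfrac13,\qquad-h'(x)\ge\tfrac13\{x\log(e^3/x)\}^{-2}.$$

Write $f_t=f_{1,t}$. We have $a_{t-z}\le a_t\max(1,e^{-\alpha z})$ for all $z$, and $a_{t-z}\ge a_t$ for $z\le0$. Since $\alpha<1$ and $\mathbb P(\Gamma_1>n)=e^{-n}$, it follows that

$$c\,a_t\bar g_t\le f_t\le\min(1,Ca_t)\,\bar g_t,\qquad\bar g_t(x)-f_t(x)\le Be^{-n}\ \text{ if }h(x)\le t-\log n.\tag{18}$$

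In particular $f_t\ge ce^{-\alpha h}$ for $t>0$. As $h$ is integrable, (5) holds.

*Part (ii): the flat interval.* Order the sample increasingly and put

$$h_i=h(X_{(i)}),\qquad I=[h_{q+1},h_q],\qquad R=nP([X_{(q)},X_{(q+1)}]).$$

The variable $R/n$ is Beta$(1,n)$, so $\mathbb P(R\le r)\le r$ and $\mathbb E R^{-1/d_*}\le2$. Outside an event of probability $O(n^{-1/2})$, the bound (16) holds together with

$$X_{(1)}\ge n^{-2},\qquad X_{(q+1)}\le C(\log n)/n,\qquad R\ge n^{-1/2}.$$

We work on this event from now on. The properties of $h$ give

$$h_1\le n^2,\qquad h_{q+1}\ge\frac{cn}{\log^3n},\qquad|I|\ge\frac{cRn}{\log^4n}.\tag{19}$$

By (4), the mixing density of $t$ is proportional to

$$w(t)=\exp\Big(\alpha\sum_{i\le q}h_i\Big)(1-e^{-t})^ne^{-\theta t}\prod_{i=1}^n\frac{f_t(X_i)}{p(X_i)}.$$

Note that

$$\exp\Big(\alpha\sum_{i\le q}h_i\Big)e^{-\theta t}\prod_{i\le q}a_t(X_{(i)})=\prod_{i\le q}e^{-\alpha(t-h_i)_+}.$$

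Use $f_t\le Ca_t\bar g_t$ for the $q+1$ deepest observations and $f_t\le\bar g_t$ for the others. This gives

$$w(t)\le C\Lambda_t\,e^{-\alpha\operatorname{dist}(t,I)}\qquad(t>0).\tag{20}$$

For $t\in I'=[h_{q+1}+\log n,\,h_q]$, use the lower bound in (18) for the $q$ deepest observations, and the last bound in (18) for the others. Since $(1-e^{-t})^n\ge1/4$ on $I'$, we get

$$w(t)\ge c\Lambda_t\qquad(t\in I').\tag{21}$$

*Part (ii): concentration.* Put $\kappa=|I|^{-2/d_*}+(\log n)/n$. By (19), $|I'|\ge|I|/2\ge2$ for large $n$. So there is a point $t_*$ with $[t_*,t_*+1/n]\subset I'$ and $K_{t_*}\le C\kappa$. By (16) and (21), $\int w\,dt\ge e^{-Cn\kappa}$.

On $[0,n^3]$, combine (20) with (16). On $(n^3,\infty)$, combine it with $\Lambda_t\le B^{2n}$ and $h_q\le n^2$. As $n\kappa\ge\log n$, for a large constant $M$ the mixing distribution gives mass at least $1-1/n$ to

$$\{t:K_t\le M\kappa,\ \operatorname{dist}(t,I)\le Mn\kappa\}.$$

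Since $R\ge n^{-1/2}$, we have $n\kappa=o(n/\log^3n)$. By (19), every $t$ in this set therefore satisfies $t\ge cn/\log^3n$. For such $t$, (18) and Markov's inequality give

$$\|F_{e^t-1}-\bar g_t\lambda\|=\int(\bar g_t-f_t)\,d\lambda\le B\,\lambda(h>t-\log n)+Be^{-n}\le\frac{C\log^3n}n.$$

Pinsker's inequality and convexity now yield

$$\|\hat F_n-P\|\le C\Big(\frac{\log^4n}{Rn}\Big)^{1/d_*}+C\sqrt{\frac{\log n}n}.$$

Taking expectations, and adding the probability $O(n^{-1/2})$ of the excluded event, we obtain $r_n(\mathcal M_d)\le Cn^{-1/d_*}\log^2n$. ∎
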